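# Last-iterate convergence of mSGD on tame losses without bounded iterates or square-summable step sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

When the step sizes are not square-summable, or the loss is not smooth, convergence theorems for momentum-based stochastic gradient descent (mSGD) usually assume bounded iterates or a coercive loss. We remove this requirement for tame losses, that is, losses definable in an o-minimal structure. Under the usual growth condition on the $q$-th moment of the stochastic gradient, the loss converges and the last iterate becomes stationary almost surely for every step size $n^{-\gamma}$ with $1/q<\gamma\le 1$. The bound $1/q$ is sharp. The proof rests on a new deterministic inequality: a tame subgradient flow still dissipates energy under any forcing of Hölder exponent above $1/2$, with a constant that involves no Lipschitz bound, curvature bound or compact set. For a constant step size $\epsilon$, the inequality shows that the loss at step $n$ exceeds the best earlier loss by at most $\epsilon n^{o(1)}$. It also shows that unmodified mSGD finds $(r,\delta)$-Goldstein stationary points of non-smooth tame losses in $(r^{-1}\delta^{-3})^{1+o(1)}$ steps.

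## 1 Introduction

Training a machine learning model amounts to minimizing a loss $g(\theta)$ over $\theta\in\mathbb R^N$. Full gradients are expensive, so stochastic gradient descent (SGD) [2] replaces them by sampled estimates $G_n$. Adding Polyak's momentum [3] gives mSGD:
$$v_n=\alpha v_{n-1}+\epsilon_nG_n,\qquad \theta_{n+1}=\theta_n-v_n. \tag{1}$$
Here $\epsilon_n>0$ is the step size and $\alpha\in[0,1)$ is the momentum coefficient. SGD is the case $\alpha=0$.

For smooth lower-bounded losses and $\sum\epsilon_n^2<\infty$, the gradient at the last iterate tends to zero whether or not the iterates stay bounded [4, 5]. This condition excludes $\epsilon_n=1/\sqrt n$. Jin, He, Chen, Cheng and Gupta [1] proposed to relax it to $\sum\epsilon_n^{2+\eta_0}<\infty$ with $\eta_0<1/2$, for smooth losses whose stationary set is bounded and has finitely many components. Other results for slowly decaying steps combine Sard's theorem with bounded iterates or coercivity [6, 7, 8].

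For non-smooth tame losses, convergence is known when the iterates are bounded [9, 10, 11], and stability is known for coercive losses [12]. Quantitative results are recent and concern deterministic subgradient descent. Lai and Song [13] bound the diameter of bounded sequences. Chzhen and Schechtman [14] obtain rates, for a stationarity measure defined through strata, that depend on the stratification. For general Lipschitz losses, specially designed randomized methods find $(r,\delta)$-Goldstein stationary points [15], with the optimal dimension-free complexity $O(r^{-1}\delta^{-3})$ [16].

## 2 Problem of interest and contributions

We ask how slowly the step size may decay when nothing confines the iterates. This is the situation in unregularized training, where stationary sets are often unbounded and the infimum may not be attained. The descent lemma lets the loss rise by $\sum\epsilon_n^2$, which may be infinite. Compactness arguments are unavailable because the iterates may escape to infinity.

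The contributions are as follows.

1) For tame losses we prove last-iterate convergence of mSGD without coercivity, bounded iterates or any condition on the stationary set (Theorem 3.1). In the smooth case, every $\eta_0>0$ is allowed if the noise has more than $2+\eta_0$ moments.

2) We prove a global descent inequality for tame subgradient flows under rough forcing (Theorem 3.2). It holds in every o-minimal structure, uniformly over definable families.

3) For a constant step size we show that the last iterate is nearly the best one, and we bound the number of non-stationary iterates (Theorem 3.3). The resulting complexity has the exponents of [16], whatever the dimension or the stratification.

We use the following notions. Fix an o-minimal structure on the real field [17]. A function or set-valued map is *definable*, or *tame*, if its graph belongs to the structure. One such structure contains all functions built from polynomials, $\max$, $\exp$ and $\log$ [18].

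Let $g$ be locally Lipschitz. A map $D$ from $\mathbb R^N$ to nonempty subsets of $\mathbb R^N$ is a *conservative field* for $g$ [10] if every absolutely continuous curve $x$ satisfies, for almost every $t$,
$$\frac{d}{dt}g(x(t))=\langle y,\dot x(t)\rangle\quad\text{for all }y\in D(x(t)). \tag{2}$$
Examples are the gradient of a $C^1$ function, the Clarke subdifferential of a definable function [9], and the fields produced by backpropagation [10]. A *definable family* is a collection of such pairs $(g_p,D_p)$ that is jointly definable in $\theta$ and a finite-dimensional parameter $p$.

Stationarity is measured as in [15] by
$$\operatorname{st}_r(\theta)=\operatorname{dist}\Big(0,\ \operatorname{conv}\bigcup_{\|\theta'-\theta\|\le r}D(\theta')\Big).$$
A point is $(r,\delta)$-stationary if $\operatorname{st}_r(\theta)\le\delta$. For the Clarke subdifferential this is Goldstein stationarity. If $D=\nabla g$ is $L$-Lipschitz, then $\|\nabla g(\theta)\|\le \operatorname{st}_r(\theta)+Lr$.

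**Paper outline.** Section 3 states the results for decaying and constant step sizes. Section 4 shows that the main hypotheses are needed, and Section 5 concludes. Complete proofs are in the Appendix.

## 3 Main results

### 3.1 Convergence of mSGD under decaying step size

The initial values $\theta_1,v_0$ are deterministic, and $G_n$ is $\mathcal F_{n+1}$-measurable for a filtration $(\mathcal F_n)$.

**Assumption 3.1.**

1. *The loss $g$ is non-negative, locally Lipschitz and definable, and $D$ is a definable conservative field for $g$.*
2. *The conditional mean $y_n=\mathbb E(G_n\mid\mathcal F_n)$ lies in $D(\theta_n)$.*
3. *There are $M>0$, $\mu\ge0$ and $q>1$ such that, with $m(\theta)=M(1+\|\theta\|)^\mu\sqrt{1+g(\theta)}$,*
$$\sup_{y\in D(\theta)}\|y\|\le m(\theta),\qquad \mathbb E(\|G_n\|^q\mid\mathcal F_n)\le m(\theta_n)^q .$$

The noise may be degenerate, history-dependent or of infinite variance. The case $\mu=0$ covers Lipschitz losses. It also covers losses with an $L$-Lipschitz gradient, since these satisfy $\|\nabla g\|^2\le2Lg$. Positive $\mu$ covers deep ReLU networks (Appendix A).

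**Assumption 3.2.** *The step sizes are deterministic, $\sum\epsilon_n=\infty$, and $0<\epsilon_n\le cn^{-\gamma}$, where $\gamma\le1$ and*
$$\rho^*:=\gamma-1/q-\mu(1-\gamma)>0 .$$

**Theorem 3.1.** *Let Assumptions 3.1 and 3.2 hold and fix $\rho\in(0,\rho^*)$. Let $\mathcal A$ be the event that*

1. *$g(\theta_n)$ converges to a finite limit;*
2. *$\sup_{k\ge n}g(\theta_k)-g(\theta_n)=O(n^{-\rho})$;*
3. *$\operatorname{st}_r(\theta_n)\to0$ for every $r>0$.*

*If $\mu=0$, then $P(\mathcal A)=1$ for all $\theta_1$, $v_0$ and $c$. If $\mu>0$ and $v_0=0$, then $P(\mathcal A)\to1$ as $c\to0$.*

In the smooth setting of [1], the theorem reads as follows.

**Corollary 3.1.** *Let $g\ge0$ be definable with a Lipschitz gradient. Let $G_n$ be unbiased, with $\mathbb E(\|G_n\|^q\mid\mathcal F_n)\le M'(1+\|\nabla g(\theta_n)\|^q)$. Suppose that $\epsilon_n$ is non-increasing, $\sum\epsilon_n=\infty$, and $\sum\epsilon_n^{p}<\infty$ for some $1<p<q$. Then $\nabla g(\theta_n)\to0$ almost surely.*

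Indeed, $n\epsilon_n^p\le\sum_k\epsilon_k^p$, so Theorem 3.1 applies with $\gamma=1/p$ and $\mu=0$. Compared with [1], tameness replaces the hypothesis on the stationary set, and the restriction $p<5/2$ disappears. We ask for more moments than [1] does, and Section 4.1 shows that this is unavoidable. Compared with [6–11], the iterates are not confined.

The main ingredient is deterministic.

**Theorem 3.2.** *For every definable family and every $a\in(0,1/2)$ there is a constant $C$ with the following property. Let $(g,D)$ belong to the family. Let $x,y:[0,T]\to\mathbb R^N$ be bounded and measurable with $y(t)\in D(x(t))$, and put*
$$W(t)=x(t)+\int_0^ty .$$
*Suppose that $H,\tau>0$ satisfy, for all $0\le s\le t\le T$,*
$$\|W(t)-W(s)\|^2\le H(t-s+\tau)^{1+a}, \tag{3}$$
$$\Big(\int_s^t\|y\|\Big)^2\le H\tau^{1+a}\quad\text{and}\quad g(x(t))-g(x(s))\le H\tau^a\qquad\text{if }t-s\le\tau. \tag{4}$$
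*Then, for all $0\le s\le t\le T$,*
$$g(x(t))-g(x(s))+\frac{\|x(t)-x(s)\|^2}{2(t-s+\tau)}\le CH(t-s+\tau)^a. \tag{5}$$

The path solves $dx=-y\,dt+dW$. For mSGD, the forcing $W$ collects the noise, the momentum and the discretization error, and $\tau$ is a time scale slightly longer than one step. If $W$ is Hölder continuous with exponent $(1+a)/2$, then (4) holds for all small $\tau$, and (5) holds with $\tau=0$.

With bounded noise, the descent lemma allows the loss to rise by $n\epsilon^2$ over $n$ steps of size $\epsilon$. Inequality (5) replaces this by $\epsilon n^{o(1)}$ and needs no smoothness.

**Proof sketch of Theorem 3.2.**

Step 1: If (5) fails, rescale a nearly worst interval. The forcing then tends to zero, while a fixed amount of energy is created.

Step 2: Pass to a limit path $(x,h)$, where $h$ is the limit of the loss. Partition $\mathbb R^{N+1}$ into cells whose tangent vectors extend to Hölder vector fields compatible with the rescaled losses (Lemma B.4).

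Step 3: Integrate the equation against these fields. The choice of a worst interval gives enough regularity for Young's estimate [19].

Step 4: Deduce that the limit moves along each cell by steepest descent, so it cannot create energy.

Extending vector fields from strata is the idea behind the Lipschitz stratifications of Mostowski and Parusiński [20, 21]. Such stratifications need not exist in structures containing $\exp$. We instead construct Hölder fields directly. The finiteness principle of Fefferman and Shvartsman [22] reduces the construction to $2^N$ points at a time. These are handled by differentiating a definable selection, as in the classical wing argument for Verdier stratifications [23].

### 3.2 Convergence of mSGD under constant step size

**Theorem 3.3.** *Fix a definable family, $\alpha\in[0,1)$ and $a>0$. There is a constant $C$ with the following property. Let $(g,D)$ belong to the family, with $g\ge0$ and all vectors of $D$ of norm at most $M$. Run (1) with $\epsilon_k\equiv\epsilon$, $v_0=0$, $\|G_k\|\le M$ and $\mathbb E(G_k\mid\mathcal F_k)\in D(\theta_k)$. Given $n$, put $E=CM^2\epsilon n^a$. With probability at least $1-1/n$:*

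1. *$g(\theta_j)\le\min_{i\le j}g(\theta_i)+E$ for every $j\le n$;*
2. *for all $r>0$ and $\delta\ge E/r$,*
$$\#\{k\le n:\operatorname{st}_r(\theta_k)>\delta\}\le \frac{C\,(g(\theta_1)+E)}{\epsilon\,\delta^2}.$$

Theorem 3.4 of [1] provides a subsequence of nearly stationary iterates. Part 2 counts the exceptions, and so also bounds the hitting time of the nearly stationary set. Exceptions must be allowed, because a suitable initial point can make any prescribed iterate non-stationary [24].

**Corollary 3.2.** *In the setting of Theorem 3.3, let $g(\theta_1)\le\Delta$, $r\delta\le\Delta$ and $a<1$. There is a constant $C'$, depending only on the family, $\alpha$ and $a$, such that the following holds. If*
$$n\ge C'\Big(\frac{M^2\Delta}{r\delta^3}\Big)^{1/(1-a)}$$
*and $\epsilon$ is chosen so that $E=r\delta$, then with probability at least $1-1/n$, at least $99\%$ of the first $n$ iterates are $(r,\delta)$-stationary.*

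Indeed, part 2 bounds the number of exceptions by $2C^2M^2\Delta n^a/(r\delta^3)$.

Thus (1) attains the exponents of [16], up to an arbitrarily small loss, without clipping or random query points. Unlike the constant in [16], ours depends on the family, hence on the dimension, and the proof gives no value for it.

## 4 Examples

### 4.1 The condition $\gamma>1/q$ is sharp

Take $g(\theta)=\theta^2/2$, $\epsilon_n=n^{-1/q}$ and $G_n=\theta_n+\zeta_n$. Let the $\zeta_n$ be independent, equal to $\pm n^{1/q}$ with probability $1/(2n)$ each, and zero otherwise. Then $\mathbb E|\zeta_n|^q=1$. By the Borel–Cantelli lemma, almost surely $|\epsilon_n\zeta_n|=1$ infinitely often.

If $\theta_n\to0$, then $v_n\to0$, and so $\epsilon_n\zeta_n=v_n-\alpha v_{n-1}-\epsilon_n\theta_n\to0$. Hence almost surely the gradient does not tend to zero. For $q=2$, this standard example satisfies Assumptions 3.1 and 3.2 of [1], so Theorem 3.1 there needs an additional condition on the noise.

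### 4.2 Theorem 3.2 needs tameness and $a>0$

Let $g$ have slope $2$ on $[2i,2i+1]$ and slope $-1$ on $[2i+1,2i+2]$ for $0\le i<K$, and let $D$ be its Clarke subdifferential. Let $x$ cross each tooth at unit speed and then rest at $2i+2$ for three time units, with $y=-1$. Then $W$ is $3$-Lipschitz with values in $[0,3]$, so $H=9$ works for all small $\tau$. Yet the loss rises by $K$ in time $5K$. So no single constant serves all $K$.

Next take $g(x)=\frac12\log(1+x^2)$ and $x(t)=\sqrt t$. Then $|W(t)-W(s)|\le3\sqrt{t-s}$, while $g(x(t))\to\infty$. So (5) fails for $a=0$.

## 5 Conclusion

On a tame loss, mSGD with bounded stochastic gradients is a descent method up to an error of about one step size, over any polynomial horizon. The underlying inequality gives last-iterate convergence for the sharp range of polynomially decaying step sizes, with no confinement of the iterates. It also gives a non-smooth complexity bound whose exponents do not depend on the dimension. Effective bounds on the constant in (5) remain open.

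# Appendix

## A An example for Assumption 3.1

Consider a feed-forward network with $K$ affine layers and globally Lipschitz definable activations, such as ReLU or sigmoid. Let $g$ be the average square or cross-entropy loss over a finite data set. Compute $G_n$ by backpropagation on a fresh uniformly sampled mini-batch.

By [10], the output of backpropagation for each sample lies in a definable conservative field for that sample's loss. The average $D$ of these fields satisfies (2) and contains $y_n$.

The input of layer $l$ has norm $O((1+\|\theta\|)^{l-1})$. The backward factor at that layer has norm $O((1+\|\theta\|)^{K-l})$. The derivative of the loss in the network output is $O(\sqrt{1+g})$. Hence Assumption 3.1 holds with $\mu=K-1$ and every $q$.

Theorem 3.1 therefore applies, with probability close to one, to $\epsilon_n=cn^{-\gamma}$ with $1-1/K<\gamma\le1$ and $c$ small. No weight decay or projection is needed. This includes the two-layer ReLU model in Appendix A of [1].

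## B Useful lemmas

We use the following standard facts from [17].

- Sets described by first-order formulas in definable sets are definable, and definable families of nonempty sets have definable selections.
- The boundary of a definable subset of $\mathbb R^d$ has dimension less than $d$.
- In a definable family of functions of one variable, each function is $C^1$ and monotone on each of a uniformly bounded number of intervals, which cover its domain up to finitely many points.
- Every definable set is a finite disjoint union of $C^1$ cells. A cell is an embedded submanifold, definably $C^1$-diffeomorphic to an open cube.
- A cell in $\mathbb R^{N+1}$ projects onto a cell $S'$ in $\mathbb R^N$. It is either the graph of a $C^1$ function on $S'$ or an open subset of $S'\times\mathbb R$.

Lemmas B.1–B.3 are quoted, and Lemmas B.4–B.6 are proved below. Lemma B.6 uses Theorem 3.2, whose proof in Section C.2 relies only on Lemma B.4.

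**Lemma B.1** ([22], Theorem 1.1). *Let $F$ assign a nonempty compact convex subset of $\mathbb R^N$ to each point of a metric space. Suppose that $F$ has an $\eta$-Lipschitz selection on every subset with at most $2^N$ points. Then $F$ has a $C_N\eta$-Lipschitz selection on the whole space, where $C_N$ depends only on $N$.*

**Lemma B.2** ([25, 26]). *Consider a definable family of nonempty compact subsets of $[0,1]^d$, each of dimension less than $d$. Every Hausdorff limit of its members is definable and has dimension less than $d$.*

**Lemma B.3** ([27]). *Suppose that real martingale differences are bounded by $J$ in absolute value, and that their conditional variances sum to at most $V$. For $u>0$, their sum exceeds $\sqrt{2Vu}+Ju$ in absolute value with probability at most $2e^{-u}$.*

For the next lemma, fix a rational $\kappa\in(0,1)$ and a sequence $(g_n,D_n)$ in a definable family. Fix also a non-principal ultrafilter on $\mathbb N$. "For almost all $n$" means for all $n$ in some set of the ultrafilter. For $z\in\mathbb R^{N+1}$, put
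$$U_n(z,r)=\{x\in\mathbb R^N:\|(x,g_n(x))-z\|<r\}.$$
We say that $(w,w_0)\in\mathbb R^N\times\mathbb R$ *lifts at $z$* if for every $\eta>0$ there is $r>0$ with the following property. For almost all $n$, there is a map $X:U_n(z,r)\to\mathbb R^N$ such that
$$\|X(x)-w\|\le\eta,\qquad |\langle X(x),y\rangle-w_0|\le\eta,\qquad \|X(x)-X(x')\|\le\eta\|x-x'\|^\kappa \tag{6}$$
for all $x,x'\in U_n(z,r)$ and all $y\in D_n(x)$. The vectors that lift at $z$ form a linear space.

**Lemma B.4.** *There is a finite partition of $\mathbb R^{N+1}$ into $C^1$ cells such that, for every cell $S$ and every $z\in S$, all vectors of $T_zS$ lift at $z$.*

**Lemma B.5.** *Let $\zeta_1,\dots,\zeta_n$ be martingale differences in $\mathbb R^N$ with $\mathbb E(\|\zeta_k\|^q\mid\mathcal F_k)\le\Lambda^q$, where $q>1$. Let $0<\lambda_k\le\bar\lambda$ be deterministic, and put $t_k=\sum_{i<k}\lambda_i$. For $a>0$ and $\eta\in(0,1)$, let $\tau=\bar\lambda(n/\eta)^{1/q+a}$. With probability at least $1-2\eta$,*
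$$\Big\|\sum_{k=i}^{j-1}\lambda_k\zeta_k\Big\|^2\le C\Lambda^2\tau(t_j-t_i+\tau)\qquad(1\le i\le j\le n+1), \tag{7}$$
*where $C$ depends only on $N$ and $a$.*

For mSGD we write $\lambda_k=\epsilon_k/(1-\alpha)$, $t_k=\sum_{i<k}\lambda_i$ and $\zeta_k=G_k-y_k$.

**Lemma B.6.** *Let $I$ be a set of at most $n+1$ consecutive indices, where $n\ge1$. Suppose that $\lambda_k\le\tau$, $\|y_k\|\le\Lambda$ and $\|v_{k-1}\|\le\Lambda\tau$ for $k\in I$. Suppose also that $g$ is $\Lambda$-Lipschitz on $\{\theta_k:k\in I\}$, and that (7) holds with $C=1$ for $i,j\in I$. Then, for $a\in(0,1/2)$ and $i\le j$ in $I$,*
$$\Big\|\theta_j-\theta_i+\sum_{k=i}^{j-1}\lambda_ky_k\Big\|^2\le C\Lambda^2\tau(t_j-t_i+\tau), \tag{8}$$
$$g(\theta_j)-g(\theta_i)+\frac{\|\theta_j-\theta_i\|^2}{2(t_j-t_i+\tau)}\le C\Lambda^2\tau n^a. \tag{9}$$
*Here $C$ depends only on $\alpha$, $a$ and a definable family containing $(g,D)$.*

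### B.1 Proof of Lemma B.4

We show that every definable subset of $\mathbb R^{N+1}$ has such a partition, by induction on its dimension. Dimension zero is trivial.

It suffices to treat a cell $S$ of dimension $d\ge1$, and to find a definable subset of smaller dimension outside which all tangent vectors of $S$ lift. The induction hypothesis then handles that subset, and any $C^1$ cell decomposition handles the rest of $S$.

Let $\psi:(0,1)^d\to S$ be a definable $C^1$ diffeomorphism. By linearity, it is enough to treat one coordinate field $\partial_i\psi(u)=(w(u),w_0(u))$.

*The bad set.* For $\eta>0$ and $0<r\le1/2$, call $u$ bad if there are points $x^1,\dots,x^{2^N}\in U_n(\psi(u),r)$ on which no map $X$ satisfies (6) for the vector $(w(u),w_0(u))$. Let $B_n(\eta,r)$ be the set of bad $u$. Since $\kappa$ is rational, all these sets belong to one definable family. Choose the witnesses $x^j$ definably in $u$ and in all parameters.

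Restrict to a line parallel to the $i$-th axis, and let a prime denote $\partial/\partial u_i$. Let $\phi$ range over the coordinates of the vectors
$$(x^j,g_n(x^j))-\psi(u)\qquad\text{and}\qquad x^j-x^l .$$
Each satisfies $|\phi|\le2r\le1$. Up to finitely many points, the bad part of the line is a union of open intervals on which every $\phi$ is $C^1$, monotone, and either identically zero or nowhere zero. The number of intervals is bounded independently of $n$, $\eta$, $r$ and the line.

On an interval where $\phi\ne0$, monotonicity gives
$$\int\frac{|\phi'|}{|\phi|^{\kappa}}\le\frac{(2r)^{1-\kappa}}{1-\kappa}.$$
By Markov's inequality, outside a subset of length at most $Cr^{1-\kappa}/\eta$, every $\phi$ satisfies $|\phi'|\le\eta|\phi|^\kappa/\sqrt N$. After removing a null set, (2) also gives $(g_n(x^j))'=\langle y,(x^j)'\rangle$ for all $j$ and all $y\in D_n(x^j)$.

At any remaining bad point, the assignment $X(x^j)=(x^j)'$ is well defined and satisfies (6). This contradicts the choice of the witnesses. So the bad part of every such line has length at most $Cr^{1-\kappa}/\eta$. In particular, every bad point lies within this distance of the boundary of $B_n(\eta,r)$ in $\mathbb R^d$.

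*Passing to the limit.* For $k\ge1$, choose $r_k\le1/2$ with $Ckr_k^{1-\kappa}\le1/k$. Put
$$Z_{n,k}=\partial B_n(1/k,r_k)\cup\partial[0,1]^d .$$
Let $Z_k$ be the Hausdorff limit of $Z_{n,k}$ along the ultrafilter, and let $Z$ be a subsequential Hausdorff limit of the $Z_k$. Then $Z$ lies in the Hausdorff closure of the sets $Z_{n,k}$. By Lemma B.2, $Z$ is definable and $\dim Z<d$.

Let $u\in(0,1)^d\setminus Z$. For infinitely many $k$ we have $\operatorname{dist}(u,Z_k)>1/k$. For each such $k$, it follows that $u\notin B_n(1/k,r_k)$ for almost all $n$.

For these $n$, the first two conditions in (6), with $\eta=1/k$, define a nonempty compact convex set of admissible values at each $x\in U_n(\psi(u),r_k)$. Apply Lemma B.1 with the metric $\|x-x'\|^\kappa$. It gives a map $X$ satisfying (6) with $\eta=\max(1,C_N)/k$. Hence $\partial_i\psi(u)$ lifts at $\psi(u)$. ∎

### B.2 Proof of Lemma B.5

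We may assume $\Lambda=1$. Put $R=(n/\eta)^{1/q}$ and $\hat\zeta_k=\zeta_k\mathbf 1\{\|\zeta_k\|\le R\}$. With probability at least $1-\eta$, we have $\hat\zeta_k=\zeta_k$ for all $k$. Moreover,
$$\|\mathbb E(\hat\zeta_k\mid\mathcal F_k)\|\le R^{1-q},\qquad \mathbb E(\|\hat\zeta_k\|^2\mid\mathcal F_k)\le R .$$

Fix $i<j$ and let $\ell=t_j-t_i$, so that $\ell\le n\bar\lambda\le R^q\bar\lambda$. The conditional means contribute at most
$$\ell R^{1-q}\le(\ell\bar\lambda R^{2-q})^{1/2}\le(\ell\bar\lambda R)^{1/2}.$$
The centered terms are bounded by $2\bar\lambda R$, and their conditional variances sum to at most $\bar\lambda R\ell$.

Apply Lemma B.3 with $u=\log(2Nn^2/\eta)$ to each coordinate and each pair $(i,j)$. The total failure probability is at most $\eta$. Since $\bar\lambda Ru\le C\tau$, this proves (7). ∎

### B.3 Proof of Lemma B.6

By (1), the sequence $\theta_k-\frac{\alpha}{1-\alpha}v_{k-1}$ has increments $-\lambda_kG_k$. Hence
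$$\theta_j-\theta_i+\sum_{k=i}^{j-1}\lambda_ky_k=\frac{\alpha}{1-\alpha}(v_{j-1}-v_{i-1})-\sum_{k=i}^{j-1}\lambda_k\zeta_k ,$$
which gives (8).

On $[t_{\min I},t_{\max I}]$, set $x(t)=\theta_k$ and $y(t)=y_k$ for $t_k\le t<t_{k+1}$. Inside one such interval, $W$ varies by at most $\Lambda\tau$. So (8) gives
$$\|W(t)-W(s)\|^2\le C\Lambda^2\tau(t-s+\tau)\qquad\text{for all }s\le t.$$

If $t-s\le\tau$, then $\int_s^t\|y\|\le\Lambda\tau$. It follows that $\|x(t)-x(s)\|\le C\Lambda\tau$, and therefore $g(x(t))-g(x(s))\le C\Lambda^2\tau$.

Thus (3) and (4) hold with $H=C\Lambda^2\tau^{1-a}$. Since $t_j-t_i\le n\tau$, inequality (5) gives (9). ∎

## C Proofs of Theorems 3.1–3.3

### C.1 Proof of Theorem 3.1

Fix $\eta\in(0,1)$. Choose $a\in(0,1/2)$ so small that, with $b=(1-\gamma)/2+a$,
$$\rho\le\gamma-1/q-4a-2\mu b .$$
We will choose $A\ge1$ and $n_0=2^{j_0}$ below. Constants $C$ may depend on $\eta$, but not on $A$, $c$ or $n_0$.

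*Localization.* Let $\sigma$ be the first $n$ for which $1+g(\theta_n)>A$ or $\|\theta_n\|>An^b$. For the block of indices $2^j\le n\le2^{j+1}$, put
$$\Lambda_j=M\sqrt A\,\big(2A\,2^{(j+1)b}\big)^\mu,\qquad \tau_j=\frac{c}{1-\alpha}\,2^{-(\gamma-1/q-3a)j}.$$
On this block, $\lambda_n\le\tau_j$, and $m(\theta_n)\le\Lambda_j$ when $n<\sigma$. By the choice of $a$,
$$\tau_j\le Cc\,2^{-\rho j},\qquad \Lambda_j^2\tau_j2^{aj}\le CcA^{1+2\mu}2^{-\rho j}. \tag{10}$$
By (2), the function $\sqrt{1+g}$ is $\Lambda_j/(2\sqrt A)$-Lipschitz on the ball of radius $A2^{(j+1)b}$. Hence $g$ is $\Lambda_j$-Lipschitz on the iterates of the block that precede $\sigma$.

*Two good events.* Apply Lemma B.5 to $\zeta_n\mathbf 1\{n<\sigma\}$ for $2^j\le n<2^{j+1}$, with failure probability $\eta(1-2^{-a})2^{-aj}$. Note that $(1+a)(1/q+a)\le1/q+3a$. So there is an event $\Omega_1$, of probability at least $1-\eta$, on which the stopped noise satisfies (7) with $\Lambda_j$ and $\tau_j$ in every block.

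Let $\Omega_0$ be the event that
$$1+g(\theta_n)\le A/4\ \text{ and }\ \|\theta_n\|\le A/4\quad(n\le n_0),\qquad \|v_{n_0-1}\|\le\Lambda_{j_0}\tau_{j_0}.$$
We can make $\beta=\max(cA^{2\mu}n_0^{-\rho},\,c/A)$ arbitrarily small while keeping $P(\Omega_0)\ge1-\eta$:

- If $\mu=0$, first take $n_0$ large and then $A$ large.
- If $\mu>0$ and $v_0=0$, take $n_0=1$ and $A=4(1+g(\theta_1)+\|\theta_1\|)$, and then take $c$ small.

From now on we work on $\Omega_0\cap\Omega_1$.

*Descent before $\sigma$.* For $n_0\le n<\sigma$ in block $j$, inequality (7) for a single term gives $\|\epsilon_nG_n\|\le C\Lambda_j\tau_j$. The quantity $\Lambda_j\tau_j$ is proportional to a fixed power of $2^j$. Summing the geometric weights in (1) therefore gives $\|v_{n-1}\|+\|v_n\|\le C\Lambda_j\tau_j$.

Lemma B.6 now applies in each block, with $\Lambda=C\Lambda_j$. Add its conclusions over consecutive blocks, using (10) and the Cauchy–Schwarz inequality. For $n_0\le n\le n'<\sigma$ and $\ell=t_{n'}-t_n+Ccn^{-\rho}$, we obtain
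$$g(\theta_{n'})-g(\theta_n)+\frac{\|\theta_{n'}-\theta_n\|^2}{2\ell}\le CcA^{1+2\mu}n^{-\rho}, \tag{11}$$
$$\Big\|\theta_{n'}-\theta_n+\sum_{k=n}^{n'-1}\lambda_ky_k\Big\|^2\le CcA^{1+2\mu}n^{-\rho}\,\ell. \tag{12}$$

*No exit.* Take $n=n_0$ in (11), and use $t_{n'}\le Cc\,(n')^{2b}$. This gives
$$1+g(\theta_{n'})\le A/4+C\beta A,\qquad \|\theta_{n'}-\theta_{n_0}\|^2\le C\beta A^2(n')^{2b}.$$
For small $\beta$, we get $1+g(\theta_{n'})\le A/2$ and $\|\theta_{n'}\|\le A(n')^b/2$ whenever $n_0\le n'<\sigma$.

Suppose that $\sigma<\infty$, with $2^j\le\sigma-1<2^{j+1}$. By (10), both $\tau_j$ and $\Lambda_j^2\tau_j$ are at most $C\beta A$. So the step from $\theta_{\sigma-1}$ to $\theta_\sigma$ has length at most $C\Lambda_j\tau_j\le C\beta A$. For small $\beta$ this gives $\|\theta_\sigma\|\le A\sigma^b$.

The same step changes $\sqrt{1+g}$ by at most $C\Lambda_j^2\tau_j/\sqrt A\le C\beta\sqrt A$. Hence $1+g(\theta_\sigma)\le A$. This contradicts the definition of $\sigma$, so $\sigma=\infty$.

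*Conclusion.* Inequality (11) gives assertion 2. Together with $g\ge0$, assertion 2 gives assertion 1.

For large $n$, choose $n'$ with $1\le t_{n'}-t_n\le2$. By (11) and assertion 1,
$$\max_{n\le k\le n'}\|\theta_k-\theta_n\|\to0 .$$
By (12), the convex combination $\sum_{k=n}^{n'-1}\lambda_ky_k/(t_{n'}-t_n)$ also tends to zero. This proves assertion 3.

Thus $P(\mathcal A)\ge1-2\eta$, for every $c$ if $\mu=0$ and for all small $c$ if $\mu>0$. Since $\eta$ was arbitrary, the theorem follows. ∎

### C.2 Proof of Theorem 3.2

Write $Q(s,t)$ for the left side of (5). Choose a rational $\kappa\in(0,1)$ with
$$\nu:=(1+a)(1+\kappa)/2>1 .$$

**Step 1: Rescaling.** Suppose that no constant works. Then for each $n$ there is an instance of (3)–(4) with
$$B:=\sup_{s\le t}\frac{Q(s,t)}{(t-s+\tau)^a}\ge nH .$$
The supremum is finite, because $x$ is bounded and $\tau>0$. Choose $[s,s+\ell]$ on which the ratio is at least $B/2$.

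For fixed $K$, conditions (3) and (4) bound the ratio by $C_KH$ on intervals of length at most $K\tau$. Hence $\ell/\tau\to\infty$ as $n\to\infty$. We discard the finitely many $n$ with $\ell<\tau$.

Put $R=B\ell^a+\|x(s+\ell)-x(s)\|^2/\ell$ and $\Phi(\xi)=x(s)+\sqrt{R\ell}\,\xi$. Define
$$g_n=\frac{g\circ\Phi-g(x(s))}{R},\qquad D_n=\sqrt{\ell/R}\;D\circ\Phi .$$
These pairs satisfy (2) and belong to one enlarged definable family. For $t\in[0,1]$, put
$$x_n(t)=\Phi^{-1}(x(s+\ell t)),\qquad y_n(t)=\sqrt{\ell/R}\;y(s+\ell t),\qquad h_n(t)=g_n(x_n(t)).$$
The rescaled paths satisfy (3) and (4) with $\tau_n=\tau/\ell\to0$ and $H_n=H\ell^a/R\le1/n$. The rescaling divides $Q$ by $R$. Therefore, for all $0\le s\le t\le1$,
$$h_n(t)-h_n(s)+\frac{\|x_n(t)-x_n(s)\|^2}{2(t-s+\tau_n)}\le(t-s+\tau_n)^a. \tag{13}$$

We have $x_n(0)=0$, $h_n(0)=0$ and $B\ell^a/R+\|x_n(1)\|^2=1$. The choice of the interval gives $h_n(1)+\frac12\|x_n(1)\|^2\ge B\ell^a/(2R)$. Hence
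$$h_n(1)+\|x_n(1)\|^2\ge\tfrac12,\qquad \|x_n(1)\|\le1. \tag{14}$$
By (13) and (14), $-3\le h_n\le2$. Using (13) again,
$$\|x_n(t)-x_n(s)\|^2\le16(t-s+\tau_n). \tag{15}$$

**Step 2: A time at which energy is created.** From now on, $x(t)$ and $h(t)$ denote the pointwise limits of $x_n(t)$ and $h_n(t)$ along the ultrafilter. Put $z(t)=(x(t),h(t))$. Take the partition of Lemma B.4 for the sequence $(g_n,D_n)$.

With $u=x(1)$, define
$$F(t)=h(t)+2\langle u,x(t)\rangle-\big(\|u\|^2+\tfrac14\big)t .$$
By (13)–(15), $F(0)=0$, $F(1)\ge1/4$, and $F(t)-F(s)\le9(t-s)^a$ for $s\le t$.

For $\vartheta\in(0,1/4)$, let $s_\vartheta=\sup\{t:F(t)\le\vartheta\}$. The one-sided Hölder bound, applied from the left, gives $F(s_\vartheta)\le\vartheta$, and so $s_\vartheta<1$. Applied from the right, it gives $F(s_\vartheta)\ge\vartheta$. Thus the times $s_\vartheta$ are distinct, and $F(t)>F(s_\vartheta)$ for all $t>s_\vartheta$.

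For uncountably many $\vartheta$, the point $z(s_\vartheta)$ lies in one and the same cell $S$. An uncountable set of reals contains a point that is a limit of the set from the right. So there are times $s$ and $t_j\downarrow s$, with $t_j>s$, such that
$$z(s)\in S,\qquad z(t_j)\in S,\qquad F(t_j)>F(s). \tag{16}$$

Write $\delta_j=t_j-s$ and $\Delta_j=x(t_j)-x(s)$. By (15) and (16), for large $j$,
$$h(s)-h(t_j)\le2\|\Delta_j\|\le8\sqrt{\delta_j}\le\delta_j^a. \tag{17}$$

**Step 3: The tangential equation.** We claim that every $(w,w_0)\in T_{z(s)}S$ satisfies
$$\langle w,\Delta_j\rangle+w_0\delta_j=o(\|\Delta_j\|+\delta_j)\qquad(j\to\infty). \tag{18}$$

Fix $\eta\in(0,1)$, and take the radius $r$ from the definition of lifting at $z(s)$. Fix a large $j$ and write $\delta=\delta_j$. For almost all $n$ we have $\tau_n\le\delta$ and, by (17), $h_n(s)-h_n(t_j)\le2\delta^a$.

For $t\in[s,t_j]$, apply (13) on $[s,t]$ and on $[t,t_j]$. This gives $|h_n(t)-h_n(s)|\le4\delta^a$. Together with (15), it shows that $x_n([s,t_j])\subset U_n(z(s),r)$ for almost all $n$, provided $j$ is large. For such $n$, let $X$ satisfy (6), and put $Y(t)=\int_0^ty_n$.

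Divide $[s,t_j]$ into $2^i$ intervals of length $\ell_i=2^{-i}\delta$, for $0\le i\le I$. Here $I$ is the first index with $\ell_I\le\tau_n$, so $\tau_n\le2\ell_i$ for all $i\le I$. Sum (13) over the intervals of level $i$. The increments of $h_n$ telescope, and we get
$$\sum_{[t',t'']}\|x_n(t'')-x_n(t')\|^2\le6\ell_i\big(2^i(3\ell_i)^a+2\delta^a\big)\le C2^i\ell_i^{1+a}. \tag{19}$$
By (3), the increments of $Y$ satisfy the same bound.

Consider the Riemann sums over the intervals of level $i$,
$$\Sigma_i=\sum_{[t',t'']}\langle X(x_n(t')),\,Y(t'')-Y(t')\rangle .$$
Splitting $[t',t'']$ at its midpoint $\bar t$ changes its term by at most
$$\|x_n(\bar t)-x_n(t')\|^\kappa\,\|Y(t'')-Y(\bar t)\|\le\|x_n(\bar t)-x_n(t')\|^{1+\kappa}+\|Y(t'')-Y(\bar t)\|^{1+\kappa}.$$
Since $1+\kappa<2$, Jensen's inequality and (19) give
$$|\Sigma_{i+1}-\Sigma_i|\le C2^i\ell_i^\nu=C\delta^\nu2^{-(\nu-1)i}\qquad(i<I).$$

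On an interval of level $I$, conditions (3) and (4) bound both $\int\|y_n\|$ and the oscillation of $x_n$ by $C\ell_I^{(1+a)/2}$. So $\Sigma_I$ differs from $\int_s^{t_j}\langle X(x_n),y_n\rangle$ by at most $C2^I\ell_I^\nu\le C\delta^\nu$. Summing the geometric series, we obtain
$$\Big|\int_s^{t_j}\langle X(x_n),y_n\rangle\,dt-\langle X(x_n(s)),\,Y(t_j)-Y(s)\rangle\Big|\le C\delta^\nu,$$
where $C$ depends only on $a$ and $\kappa$.

By (6), the integral is within $\eta\delta$ of $w_0\delta$, and $X(x_n(s))$ is within $\eta$ of $w$. Since $H_n\to0$, condition (3) shows that $Y(t_j)-Y(s)\to-\Delta_j$ along the ultrafilter. Hence, for all large $j$,
$$|\langle w,\Delta_j\rangle+w_0\delta_j|\le\eta(\|\Delta_j\|+\delta_j)+C\delta_j^\nu .$$
As $\nu>1$ and $\eta$ is arbitrary, (18) follows.

**Step 4: Contradiction.** Let $S'$ be the projection of $S$ to $\mathbb R^N$. The points $x(t_j)$ lie in $S'$ and converge to $x(s)$.

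Suppose that $\|\Delta_j\|/\delta_j\to\infty$ along a subsequence. Along a further subsequence, $\Delta_j/\|\Delta_j\|$ converges to a unit vector $w\in T_{x(s)}S'$. There is $w_0$ with $(w,w_0)\in T_{z(s)}S$. Dividing (18) by $\|\Delta_j\|$ gives $1=0$, which is absurd.

We may therefore assume that $\Delta_j/\delta_j\to\omega\in T_{x(s)}S'$. Then (18) gives
$$\langle w,\omega\rangle+w_0=0\qquad\text{for all }(w,w_0)\in T_{z(s)}S. \tag{20}$$
In particular, $(0,1)$ is not tangent to $S$. So $S$ is the graph of a $C^1$ function $f$ on $S'$, and $(h(t_j)-h(s))/\delta_j\to df(\omega)$.

Applying (20) to $(\omega,df(\omega))$ gives $df(\omega)=-\|\omega\|^2$. Consequently,
$$\frac{F(t_j)-F(s)}{\delta_j}\to-\|\omega-u\|^2-\frac14<0,$$
which contradicts (16). ∎

### C.3 Proof of Theorem 3.3

We may assume $a<1$. Put $\lambda=\epsilon/(1-\alpha)$ and $a'=a/5$. Then $\|v_k\|\le M\lambda$, and $g$ is $M$-Lipschitz by (2).

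Apply Lemma B.5 with $\Lambda=2M$, $q=1/a'$, exponent $a'$ and $\eta=1/(2n)$, so that $\tau=\lambda(2n^2)^{2a'}$. Then apply Lemma B.6 with exponent $a'$. With probability at least $1-1/n$, for all $i\le j\le n+1$ and $\ell=t_j-t_i$,
$$g(\theta_j)-g(\theta_i)+\frac{\|\theta_j-\theta_i\|^2}{2(\ell+\tau)}\le E_0,\qquad \Big\|\theta_j-\theta_i+\lambda\sum_{k=i}^{j-1}y_k\Big\|^2\le E_0(\ell+\tau). \tag{21}$$
Here $E_0=C_0M^2\epsilon n^a$, and we take $C_0$ large enough that $E_0\ge M^2\tau$. Set $E=76E_0$. Part 1 follows at once.

For part 2, call $k$ bad if $\operatorname{st}_r(\theta_k)>\delta$. If $r\le2M\tau$, then $\delta\ge E/r>M$, and no index is bad. So assume $r>2M\tau$.

Cut $\{1,\dots,n\}$ into consecutive stretches $[i,j)$, where $j$ is the first index after $i$ with $\|\theta_j-\theta_i\|>r/2$. The last stretch may be incomplete, in which case it ends at $j=n+1$. The iterates of one stretch lie within distance $r$ of each other. If its duration satisfies $\ell\ge\tau$, then (21) gives
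$$\operatorname{st}_r(\theta_k)\le\frac{\|\theta_j-\theta_i\|+\sqrt{2E_0\ell}}{\ell}\qquad(i\le k<j). \tag{22}$$
A complete stretch has $r/2<\|\theta_j-\theta_i\|\le r$, and therefore $\ell\ge r/(2M)>\tau$. There are three kinds of stretches.

*Complete stretches with $r^2<64E_0\ell$.* The right side of (22) is less than $76E_0/r\le\delta$. These stretches contain no bad index.

*Complete stretches with $r^2\ge64E_0\ell$.* By (21), the loss drops over such a stretch by at least
$$\frac{r^2}{16\ell}-E_0\ge\frac{r^2}{32\ell}+E_0 .$$
Before the first such stretch, and between two successive ones, the loss rises by at most $E_0$. Since $g\ge0$, the sum of $r^2/\ell$ over these stretches is at most $32g(\theta_1)$.

If one of them contains a bad index, then (22) gives $\delta\le2r/\ell$, so $\delta^2\ell\le4r^2/\ell$. The total duration of those containing a bad index is therefore at most $128g(\theta_1)/\delta^2$.

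*The incomplete stretch.* Suppose that it contains a bad index, so that $\delta<M$. If $\ell<\tau$, then $\delta^2\ell\le E_0$. Otherwise (21) and (22) give
$$\delta^2\ell\le\frac{2\|\theta_j-\theta_i\|^2}{\ell}+4E_0\le8\big(g(\theta_i)+E_0\big)+4E_0\le8g(\theta_1)+20E_0 .$$

The stretches that contain a bad index thus have total duration at most $136(g(\theta_1)+E)/\delta^2$. Each index has duration $\lambda\ge\epsilon$, which proves part 2. ∎
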